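# The Size of the Cone Correction in Sum Theorems for Directional Openness

Claude

*Autonomous unpublished manuscript*

**Abstract:** A theorem of Maxim concerns a map $F$ that is directionally open at rate $\alpha$, up to a correction from the truncated ordering cone $K\cap B(0,\gamma\rho)$. It states that adding a directionally Aubin continuous map with constant $\beta<\alpha$ leaves the rate $(\alpha-\beta)/2$. We determine how far the bound $\gamma\rho$ can be relaxed. We assume that the graphs are locally closed, the cones of directions are convex and the output space is finite dimensional. The set $M$ of output directions is assumed to meet $K\setminus -K$ and to be balanced (for example, $M=-M$ or $M\subset K$).

The supremum of the rates guaranteed for the sum is then $\alpha-\beta$ if $\gamma$ is fixed, $(\alpha-\nu_1\beta)_+$ if $\gamma$ may depend on the point, and $(\alpha-\nu_0\beta)_+$ if the correction is unrestricted. The constants are explicit. For the Euclidean orthant $\mathbb R^m_+$, $m\ge2$, with all directions allowed, $\nu_1=\sqrt{m-1}$ and $\nu_0=\sqrt m$. Under hypotheses that are uniform around a point, a concave bound $\omega(\rho)\to0$ gives the supremum $\alpha-\beta$ if $\nu_0<\infty$ or $\int_0^1\omega(t)\,dt/t<\infty$. Otherwise it guarantees no positive rate, however small $\beta$ is.

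**Key words:** *set-valued optimization, directional openness, ordering cone, sum stability, Dini condition*

**Mathematics Subject Classification:** *49J53, 90C29, 90C31*

## 1 Introduction and Preliminaries

Many Fermat rules in set-valued optimization come from the fact that a map cannot be open at a minimum point. Since minimality refers to an ordering cone $K$, it is enough that the image of a ball cover a ball after elements of $K$ have been added. We call the added element the *cone correction*. For openness without a correction, stability under Lipschitz perturbations goes back to Milyutin [3]; see [5] for set-valued perturbations and [1], [2], [4], [7] for the directional theory.

Openness with a correction is more delicate. The criterion from [9], as recalled in [11, Theorem 3.7], gives no bound on the correction. The sum theorems of Maxim [11, Theorems 3.3 and 3.4], which are directional versions of a result of Durea and Strugariu [6, Theorem 4.1], require the bound $\gamma\rho$ at scale $\rho$. In [11, Remark 3.8] the criterion is modified in order to supply such a bound. We know of no earlier result showing whether a bound is needed, or what is lost when it is weakened.

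We answer both questions for finite dimensional output spaces and balanced sets of output directions, under the standing assumptions below. If $\gamma$ is merely allowed to vary from point to point, the loss of rate rises from $\beta$ to $\nu_1\beta$. With no bound it rises to $\nu_0\beta$. When all directions are allowed, $1/\nu_0$ is the inradius of $K$, and $1/\nu_1$ is the infimum of the inradii of its tangent cones at nonzero points (capped at $1$). For hypotheses that hold around a point and $\nu_0=\infty$, the dividing line among concave bounds is the Dini condition.

Section 2 contains the sum theorems, all but one of which hold in Banach spaces. Lemma 2.1 and the iteration in Theorem 2.4 are standard arguments of Milyutin and Lyusternik type, and removing the factor $1/2$ from [11] is routine. The new points are the losses $\nu_0\beta$ and $\nu_1\beta$ and the matching examples of Section 3. Theorem 3.8 collects the exact values.

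Throughout, $X$ and $Y$ are real Banach spaces, $B(x,r)$ and $\overline B(x,r)$ are open and closed balls, and $K\subset Y$ is a closed convex cone. We fix nonempty closed subsets $L\subset S_X$ and $M\subset S_Y$ of the unit spheres, and we assume that

- the cones $C:=\operatorname{cone}L$ and $D:=\operatorname{cone}M$ are convex;
- $M$ contains a vector $u\in K\setminus -K$.

Convexity of $C$ is not listed in [11, Theorem 3.3], but it is a hypothesis of the directional Ekeland principle (see [2, Proposition 2.13]). The second assumption makes openness incompatible with Pareto minimality. We write $D_1:=D\cap\overline B(0,1)$, fix $0<\beta<\alpha$, and put $\kappa:=\beta/\alpha$. A graph is *locally closed* if it is closed around each of its points.

A *gauge* is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Thus $\omega$ is nondecreasing and $\omega(t)/t$ is nonincreasing. A gauge is *superlinear* if $\omega(t)/t\to\infty$ as $t\downarrow0$. It is *Dini* if
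$$\widehat\omega(\rho):=\int_0^\rho\frac{\omega(t)}t\,dt<\infty .$$
A gauge that is not Dini is superlinear.

**Definition 1.1.** Let $F,G:X\rightrightarrows Y$, and let $\omega$ be a gauge or the constant $\infty$.

(i) $F$ is *$(\alpha,\omega)$-open at* $(x,y)\in\operatorname{Gr}F$ if there is $\varepsilon>0$ such that, for all $\rho\in(0,\varepsilon)$,
$$B(y,\alpha\rho)\cap(y-D)\subset F\big(B(x,\rho)\cap(x+C)\big)+K\cap B(0,\omega(\rho)).\tag{1.1}$$
We say *$(\alpha,\gamma)$-open* when $\omega(\rho)=\gamma\rho$, which is [11, Definition 3.2]. We say *$\alpha$-open* when $\omega\equiv\infty$, that is, when the last term is $K$.

(ii) $G$ is *$\beta$-Aubin at* $(x,z)\in\operatorname{Gr}G$ if there is $\varepsilon>0$ such that, for all $\rho\in(0,\varepsilon)$,
$$B(x,\rho)\subset G^{-1}\big(B(z,\beta\rho)\cap(z+D)\big).\tag{1.2}$$
This is directional Aubin continuity with respect to $S_X$ and $M$, in the form used in [11].

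(iii) Either property holds *around* a point if it holds with a common $\varepsilon$ at all nearby points of the graph.

**Definition 1.2.** For $k\in K$ let
$$\nu(k):=\inf\{\|d\|\mid d\in D,\ D_1\subset d+Nk-K\text{ for some }N\ge0\},$$
with $\inf\emptyset=\infty$, and put
$$\nu_0:=\nu(0),\qquad \nu_1:=\max\Big\{1,\sup_{k\in K\setminus\{0\}}\nu(k)\Big\}.$$

If $D_1\subset d-K$ with $d\in D$ and $\|d\|<1$, then $d=0$ or $d/\|d\|\in d-K$. In both cases $d\in-K$, which gives the contradiction $u\in-K$. Hence $1\le\nu_1\le\nu_0$. Moreover, $\nu_0=\infty$ implies $\nu(u)=\nu_1=\infty$, because $d+Nu\in D$.

**Definition 1.3.** The set $M$ is *balanced* if for each $b\in D_1$ there is $b'\in D_1$ with $b+b'\in K$.

This holds if $M=-M$ (take $b'=-b$) and if $M\subset K$ (take $b'=0$). It is used only in Section 3.

## 2 Sum Theorems with a Cone Correction

Suppose that (1.1) and (1.2) hold at $(x,y)$ and $(x,z)$ for some $\rho$. Then for each $d\in D$ with $\|d\|<\alpha\rho$ there are
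$$x'\in B(x,\rho)\cap(x+C),\qquad k'\in K\cap B(0,\omega(\rho)),\qquad e\in D\cap B(0,\beta\rho)$$
such that
$$y-d-k'\in F(x'),\qquad z+e\in G(x').\tag{2.1}$$
We call this a *step* of radius $\rho$ with displacement $d$.

We use Ekeland's principle [8] in the following form. If $f$ is lower semicontinuous and bounded below on a nonempty complete metric space and $\theta>0$, then some point $p$ satisfies $f(p')>f(p)-\theta\operatorname{dist}(p,p')$ for all $p'\ne p$.

**Lemma 2.1.** *Let $\operatorname{Gr}F$ and $\operatorname{Gr}G$ be closed around their points $(x_0,y_0)$ and $(x_0,z_0)$. Suppose that $F$ is $(\alpha,\gamma)$-open, and $G$ is $\beta$-Aubin, at all points of their graphs near these points. Then $F+G$ is $(\alpha-\beta,\gamma)$-open at $(x_0,y_0+z_0)$.*

*Proof.* Let $b\in D$ with $\|b\|<(\alpha-\beta)\rho$, and put $v:=y_0+z_0-b$. Choose $a\in(0,\alpha-\beta)$ with $\|b\|<a\rho$. Let $A$ be the set of all $(t,x,y,z,k)$ with $t\ge0$ and
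$$y\in F(x),\quad z\in G(x),\quad x\in x_0+C,\quad k\in K,\quad r:=y+z+k-v\in D,$$
$$\|x-x_0\|\le t,\quad\|z-z_0\|\le\beta t,\quad\|k\|\le\gamma t,\quad\|r\|\le\|b\|-at.$$
It contains $(0,x_0,y_0,z_0,0)$. On $A$ we have $t<\rho$ and $\|y-y_0\|\le(2\alpha+\beta+\gamma)\rho$. So for small $\rho$ the set $A$ is closed, and the hypotheses apply at all its points.

Apply Ekeland's principle to $f=-t$ on $A$, with the maximum norm and $\theta=(1+\alpha+\gamma)^{-1}$. Suppose that $r\ne0$ at the resulting point. Take a step of small radius $\tau$ with displacement $d=(a+\beta)\tau r/\|r\|$. The new residual $r-d+e$ lies in $D$ and has norm at most $\|r\|-a\tau$. Hence
$$(t+\tau,\ x',\ y-d-k',\ z+e,\ k+k')\in A.$$
This point is at distance at most $\tau/\theta$ from the Ekeland point, a contradiction. Thus $r=0$, which is the required representation of $v$. □

The next lemma uses a single step, chosen so large that $K$ absorbs the error produced by $G$.

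**Lemma 2.2.** *Let $k\in K$, $y_0-k\in F(x_0)$ and $z_0\in G(x_0)$, and put $w_0:=y_0+z_0$. Suppose that $F$ is $\alpha$-open at $(x_0,y_0-k)$, that $G$ is $\beta$-Aubin at $(x_0,z_0)$, and that $0<a<\alpha-\nu(k)\beta$. Then, for all small $\rho$,*
$$B(w_0,a\rho)\cap(w_0-D)\subset(F+G)\big(B(x_0,\rho)\cap(x_0+C)\big)+K.$$

*Proof.* Choose $d_*\in D$ and $N\ge0$ with $D_1\subset d_*+Nk-K$ and $a+\beta\|d_*\|\le\alpha$. Let $b\in D$ with $\|b\|<a\rho$. Take a step from $(x_0,y_0-k,z_0)$ with displacement $b+\beta\rho d_*$. It shows that $(F+G)(x')$ contains
$$w_0-b-\Big[k'+(1-N\beta\rho)k+\beta\rho\Big(d_*+Nk-\frac e{\beta\rho}\Big)\Big].$$
The bracket belongs to $K$ as soon as $N\beta\rho\le1$. □

We first treat hypotheses imposed at every point, as in [11, Theorem 3.3].

**Theorem 2.3.** *Let $F$ and $G$ have locally closed graphs, and let $G$ be $\beta$-Aubin at every point of its graph. In each assertion, the hypothesis and the conclusion refer to every point of the corresponding graph.*

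*(i) If $F$ is $(\alpha,\gamma)$-open with a fixed $\gamma$, then $F+G$ is $(\alpha-\beta,\gamma)$-open.*

*(ii) If $\dim Y<\infty$ and $F$ is $(\alpha,\omega)$-open with a gauge $\omega$ that may depend on the point, then $F+G$ is $a$-open whenever $0<a<\alpha-\nu_1\beta$.*

*(iii) If $F$ is $\alpha$-open, then $F+G$ is $a$-open whenever $0<a<\alpha-\nu_0\beta$.*

*Proof.* Assertions (i) and (iii) follow from Lemma 2.1 and from Lemma 2.2 with $k=0$.

For (ii), fix $y_0\in F(x_0)$ and $z_0\in G(x_0)$. If $y_0-k\in F(x_0)$ for some $k\in K\setminus\{0\}$, then Lemma 2.2 applies, since $\nu(k)\le\nu_1$. We may therefore assume that
$$F(x_0)\cap(y_0-K)=\{y_0\}.\tag{2.2}$$
Choose $\delta>0$ such that $\operatorname{Gr}F\cap\big(\overline B(x_0,\delta)\times\overline B(y_0,2\delta)\big)$ is closed, and define
$$\widetilde F(x):=F(x)+K\cap\overline B(0,\delta).$$
The truncated cone is compact, so $\operatorname{Gr}\widetilde F$ is closed around $(x_0,y_0)$.

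Let $(x,p)\in\operatorname{Gr}\widetilde F$, and write $p=y+k$ with $y\in F(x)$ and $k\in K\cap\overline B(0,\delta)$. If $(x,p)$ is close enough to $(x_0,y_0)$, then $\|k\|<\delta$. Otherwise, passing to a limit would give $y_0-k\in F(x_0)$ for some $k\in K$ of norm $\delta$, contrary to (2.2).

Now use the openness of $F$ at $(x,y)$. For small $\rho$ we have $\omega(\rho)\le\delta-\|k\|$, and so, in the notation of (2.1),
$$p-d=(y-d-k')+(k+k')\in\widetilde F(x').$$
Thus $\widetilde F$ is open at rate $\alpha$, with zero correction, at every point of its graph near $(x_0,y_0)$. By Lemma 2.1, $\widetilde F+G$ is $(\alpha-\beta)$-open at $(x_0,y_0+z_0)$. Since $\widetilde F+G+K=F+G+K$ and $a<\alpha-\beta$, the assertion follows. □

We now turn to the setting of [11, Theorem 3.4].

**Theorem 2.4.** *Let $F$ and $G$ have locally closed graphs. Suppose that $F$ is $(\alpha,\omega)$-open around $(\bar x,\bar y)$ and $G$ is $\beta$-Aubin around $(\bar x,\bar z)$. The following hold at $(x_0,y_0+z_0)$, with a common $\varepsilon$, for all $(x_0,y_0,z_0)$ near $(\bar x,\bar y,\bar z)$ with $y_0\in F(x_0)$ and $z_0\in G(x_0)$.*

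*(i) If $\omega$ is a Dini gauge, then $F+G$ is $\big(\alpha-\beta,\ \widehat\omega/(1-\kappa)\big)$-open.*

*(ii) If $\omega$ is any gauge, $\nu_0<\infty$ and $0<a<\alpha-\beta$, then $F+G$ is $(a,c\omega)$-open for some constant $c$.*

*(iii) If $\omega\equiv\infty$ and $0<a<\alpha-\nu_0\beta$, then $F+G$ is $a$-open.*

*Proof.* Assertion (iii) follows from the proof of Lemma 2.2 with $k=0$.

For the others, put $\rho_j:=(1-\kappa)\kappa^j\rho$. Then $\sum\rho_j=\rho$ and $\beta\rho_j=\alpha\rho_{j+1}$. Start from $d_0\in D$ with $\|d_0\|<\alpha\rho_0=(\alpha-\beta)\rho$. Take successive steps of radii $\rho_j$, using the error of each step as the next displacement:
$$y_{j+1}=y_j-d_j-k_j\in F(x_{j+1}),\qquad z_{j+1}=z_j+d_{j+1}\in G(x_{j+1}).$$
Here $d_j\in D$, $\|d_j\|<\alpha\rho_j$, $k_j\in K$ and $\|k_j\|<\omega(\rho_j)$. Summing gives
$$y_n+z_n+\sum_{j<n}k_j=y_0+z_0-d_0+d_n.\tag{2.3}$$
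The steps are available as long as the iterates stay in the given neighborhoods. This is controlled by
$$\|x_n-x_0\|<\rho,\qquad\|z_n-z_0\|<\beta\rho,\qquad\|y_n-y_0\|<\alpha\rho+\sum_{j<n}\omega(\rho_j).\tag{2.4}$$

(i) Since $\omega(t)/t$ is nonincreasing, its integral over $[\kappa^{j+1}\rho,\kappa^j\rho]$ is at least $(1-\kappa)\omega(\kappa^j\rho)$. Hence $\sum\omega(\rho_j)\le\widehat\omega(\rho)/(1-\kappa)$. For small $\rho$, by (2.4), the iteration continues indefinitely. It converges, with $x_n\to x\in B(x_0,\rho)\cap(x_0+C)$. Local closedness allows us to pass to the limit in (2.3).

(ii) Choose $d_*\in D$ with $D_1\subset d_*-K$, and then $n$ with $a\le(\alpha-\beta)(1-\kappa^n\|d_*\|)$. Given $b\in D$ with $\|b\|<a\rho$, start from $d_0:=b+\alpha\rho_nd_*$. For small $\rho$, (2.4) allows $n$ steps, and (2.3) becomes
$$y_0+z_0-b=y_n+z_n+\Big[\sum_{j<n}k_j+(\alpha\rho_nd_*-d_n)\Big].$$
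The bracket lies in $K$. Its norm is at most $n\omega(\rho)+O(\rho)=O(\omega(\rho))$. □

If $(F,G)$ is locally sum-stable, the conclusions hold around $(\bar x,\bar y+\bar z)$, by the argument of [11, Corollary 3.6].

## 3 Optimality of the Sum Theorems

From here through Theorem 3.8, **$Y$ is finite dimensional and $M$ is balanced**.

Let $E:=D-D$, with the norm $|\cdot|$ whose closed unit ball is $U:=\operatorname{conv}(D_1\cup-D_1)$. On $D$ this norm agrees with $\|\cdot\|$. We have:
$$\text{for each }h\in E\text{ there is }d\in D\text{ with }\|d\|\le|h|\text{ and }d-h\in K.\tag{3.1}$$
Indeed, write $h=|h|\,(tb_1-(1-t)b_2)$ with $b_1,b_2\in D_1$ and $t\in[0,1]$. Then take $d=|h|\,(tb_1+(1-t)b_2')$, with $b_2'$ from Definition 1.3.

All our examples have the form
$$X=(E,|\cdot|),\qquad L=S_X,\qquad G(x)=\beta x+K,\qquad F(x)=H(x)-\beta x,$$
where $H$ has closed graph and $0\in H(0)$. By (3.1), $G$ satisfies (1.2) at every point of its graph and for every $\rho$. When $M=-M$ we take the linear map $G(x)=\beta x$ instead. In both cases $F+G+K=H+K$.

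To verify (1.1) at $(x,w-\beta x)$, where $w\in H(x)$, it suffices to find, for each small $d\in D$, vectors $h\in E$ and $k'\in K$ with
$$|h|\le\|d\|/\alpha,\qquad w+\beta h-d-k'\in H(x+h),\tag{3.2}$$
and to bound $\|k'\|$.

To disprove openness of the sum, it suffices to find $a'>0$ and $b_n\in D\setminus\{0\}$, $b_n\to0$, such that
$$-b_n\notin H(x)+K\quad\text{whenever }|x|<\|b_n\|/a'.\tag{3.3}$$
Taking $\rho=\|b_n\|/a'$ then shows that $F+G$ is not $a$-open at $(0,0)$ for any $a>a'$.

**Lemma 3.1.** *For $k\in K$ let $Q_k:=\operatorname{cl}\big((K-\mathbb R_+k)\cap E\big)$. Then*
$$\nu(k)=\inf\{|q|\mid q+U\subset Q_k\}.$$
*In particular, $\nu(k)<\infty$ if and only if $Q_k$ has interior points in $E$.*

*Proof.* Suppose that $D_1\subset d+Nk-K$ with $d\in D$. For $h\in U$, (3.1) gives $d'\in D_1$ with $d'+h\in K$. Then $d+h=(d-d')+(d'+h)\in K-Nk$. Thus $d+U\subset Q_k$.

Conversely, let $q+U\subset Q_k$ and $\theta>1$. The compact set $\theta q-D_1$ lies in the interior of $Q_k$ in $E$, which equals that of the convex set $(K-\mathbb R_+k)\cap E$. So it lies in the convex hull of finitely many points of the latter set, and hence in $K-Nk$ for some $N$. By (3.1) there is $d\in D$ with $\|d\|\le\theta|q|$ and $d-\theta q\in K$. Then $D_1\subset d+Nk-K$. Let $\theta\downarrow1$. □

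**Example 3.2.** The rate $\alpha-\beta$ can never be exceeded. Take $H(x)=\{-(\alpha-\beta)x\}$. Then (3.2) holds everywhere with $h=d/\alpha$ and $k'=0$.

Since $-u\notin Q_0=K\cap E$, some $w^*\in E^*$ of norm one is nonnegative on $Q_0$. By (3.1), there is $b\in D_1$ with $\langle w^*,b\rangle=1$, and necessarily $\|b\|=1$. If $-b/n\in H(x)+K$, then $(\alpha-\beta)\langle w^*,x\rangle\ge1/n$. So (3.3) holds with $b_n=b/n$ and $a'=\alpha-\beta$.

For cones without interior we use the set $\Lambda:=\{0\}\cup\{2^{-n}\mid n\ge1\}$ and the function $\chi(t):=\operatorname{dist}(t,\Lambda)$. They satisfy
$$\max_{|t'-t|\le s}\chi(t')\ge s/8\qquad(t\in\mathbb R,\ s\ge0).\tag{3.4}$$
If $t\le s/2$, take $t'=t-s$. If $t>s/2$, then $[t,t+s/2]$ contains at most one point of $\Lambda$. It therefore contains an open interval of length $s/4$ that misses $\Lambda$, and we take its midpoint.

**Lemma 3.3.** *Let $k\in K$, $Q:=Q_k\ne E$ and $a'>(\alpha-\nu(k)\beta)_+$. There are a Lipschitz function $\varphi:E\times E\to\mathbb R$, a number $\varepsilon>0$, and $b_n\in D\setminus\{0\}$ with $b_n\to0$, such that:*

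*(a) $\varphi(0,0)=0$, and $\varphi(x,w+q)\ge\varphi(x,w)$ for all $q\in Q$;*

*(b) for each $d\in D$ there is $h\in E$ with $|h|\le\|d\|/\alpha$ and $\varphi(h,\beta h-d)\ge\varepsilon\|d\|$;*

*(c) $-b_n\notin Q$, and $\varphi(x,-b_n)\le0$ whenever $|x|<\|b_n\|/a'$.*

*Proof.* Suppose first that $\nu:=\nu(k)<\infty$. Let $\Sigma$ be the set of norm-one functionals on $E$ that are nonnegative on $Q$, and put
$$\sigma(w):=\max_{w^*\in\Sigma}\langle w^*,w\rangle.$$
This is the oriented distance to $-Q$ of Hiriart-Urruty [10]. The inclusion $q+U\subset Q$ is equivalent to $\sigma(-q)\le-1$. By Lemma 3.1 and homogeneity, $\nu\ge1$ and
$$\sigma(-w)\ge-|w|/\nu\qquad(w\in E).$$

Choose $c\ge0$ with $\alpha/\nu-\beta<c<a'/\nu$, and define $\varphi(x,w):=\sigma(w)+c|x|$. Property (a) is clear.

Given $d$, let $w^*\in\Sigma$ attain $\sigma(-d)$, and choose $h$ with $|h|=\langle w^*,h\rangle=\|d\|/\alpha$. This gives (b) with $\varepsilon=(\beta+c)/\alpha-1/\nu$.

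By the first half of the proof of Lemma 3.1, there is $d_*\in D$ with $d_*+U\subset Q$ and $c\|d_*\|<a'$. Put $b_n:=d_*/n$. Then $\sigma(-b_n)\le-1/n$, while $\sigma\ge0$ on $Q$. This gives (c).

Suppose now that $\nu(k)=\infty$. Then $Q\subset\ker\lambda$ for some $\lambda\in E^*$ of norm one. Since $D$ spans $E$, after changing the sign of $\lambda$ if necessary we find $b\in D$ with $\lambda(b)=-1$. Put $\varphi(x,w):=\chi(\lambda(w))$ and $b_n:=2^{-n}b$. Properties (a) and (c) are immediate. As $h$ ranges over the ball in (b), $\lambda(\beta h-d)$ fills an interval of radius $\kappa\|d\|$. So (3.4) gives (b) with $\varepsilon=\kappa/8$. □

The next result shows that in [11, Theorem 3.3] it matters that $\gamma$ is the same at all points.

**Theorem 3.4.** *For every $a>(\alpha-\nu_1\beta)_+$ there is a closed-graph map $F$ that is $(\alpha,\gamma)$-open at each point of its graph, with $\gamma$ depending on the point, and such that $F+G$ is not $a$-open at $(0,0)$.*

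*Proof.* If $\nu_1=1$, use Example 3.2. Otherwise choose $k\in K\setminus\{0\}$ and $a'$ with $\nu(k)>1$ and $(\alpha-\nu(k)\beta)_+<a'<a$. Take $\varphi,\varepsilon,b_n$ from Lemma 3.3.

On $E':=E+\mathbb Rk$ choose a linear functional $\ell$ with $\ell(k)=1$ and $\ker\ell\subset E$. Put $Pw:=w-\ell(w)k\in E$. Then $P(K\cap E')\subset Q$. Also,
$$\varphi(x,Pw)=\varphi(x,w)\qquad(w\in E).$$
Indeed, if $k\notin E$ then $Pw=w$, and if $k\in E$ then $\pm k\in Q$ and (a) applies.

Let $\psi(t):=\theta(2+\tanh t)$, where $\theta>0$ is fixed below. Define
$$g(x,w):=\varphi(x,Pw)-\psi(\ell(w))\,\big(|x|+|Pw|\big),\qquad H(x):=\{w\in E'\mid g(x,w)\ge0\}.$$
The graph of $H$ is closed and contains $(0,0)$. We verify (3.2) at a point $(x,w)$ of this graph.

Suppose that $|x|+|Pw|>0$. For $w'\in E'$ near $w$ and small $s\ge0$,
$$\frac{d}{ds}\,g(x,w'-sk)=\psi'(\ell(w')-s)\,\big(|x|+|Pw'|\big)\ge c_1>0.$$
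The function $g(x,\cdot)$ is Lipschitz near $w$, say with constant $c_2$. For small $d$ and $s:=c_2\|d\|/c_1$ we obtain
$$g(x,w-d-sk)\ge g(x,w)-c_2\|d\|+c_1s\ge0.$$
Thus (3.2) holds with $h=0$ and $k'=sk$. The correction is bounded by a multiple of $\|d\|$.

Suppose next that $x=0$ and $Pw=0$. Take $h$ from (b) and put $w':=w+\beta h-d$. Then
$$\varphi(h,Pw')\ge\varepsilon\|d\|,\qquad|h|+|Pw'|\le c_3\|d\|,$$
where $c_3$ depends only on $\alpha$, $\beta$ and $P$. With $\theta:=\varepsilon/(3c_3)$ we get $g(h,w')\ge0$. So (3.2) holds with $k'=0$.

It remains to prove (3.3). Suppose that $-b_n=w+k'$ with $w\in H(x)$, $k'\in K$ and $|x|<\|b_n\|/a'$. Then $k'\in K\cap E'$, and (a) and (c) give
$$\varphi(x,Pw)\le\varphi(x,-b_n)\le0.$$
Since $g(x,w)\ge0$ and $\psi>0$, it follows that $Pw=0$. Hence $-b_n=k'+\ell(w)k\in Q$, contrary to (c). □

We next remove the truncation altogether.

**Theorem 3.5.** *Let $1<\nu_0<\infty$ and $a>(\alpha-\nu_0\beta)_+$. There is a closed-graph map $F$ that is $\alpha$-open around each point of its graph and such that $F+G$ is not $a$-open at $(0,0)$. If $\nu_0\beta>\alpha$, one can arrange that $(0,0)$ is a global Pareto minimum of $F+G$, that is, $(F+G)(X)\cap-K\subset K$.*

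*Proof.* Fix $a'$ with $(\alpha-\nu_0\beta)_+<a'<a$. Take $\sigma$, $c$, $d_*$ and $b_n=d_*/n$ from the first part of the proof of Lemma 3.3, with $k=0$. If $\nu_0\beta>\alpha$, choose $c=0$. Consider the open set
$$O:=\{(x,w)\in E\times Y\mid w\notin-c|x|d_*-K\}.$$
It is stable under addition of $K':=\{0\}\times K$. If $w\in E$ and $(x,w)\notin O$, then $\sigma(w)\le-c|x|$. So by (b), for each $d\in D\setminus\{0\}$ there is $h$ with
$$|h|\le\|d\|/\alpha,\qquad(h,\beta h-d)\in O.\tag{3.5}$$

We claim that for every $s\notin K$ there are arbitrarily large $k'\in K$ with $s+k'\notin K$. First, $K$ is not contained in a line. Otherwise $K=\mathbb R_+u$, Lemma 3.1 gives $E=\mathbb Ru$, and then $\nu_0=1$. Hence we can choose $k_0\in K$ as far from the line $\mathbb Rs$ as we wish. Since $K$ is closed and $s\notin K$, there is a least integer $j\ge0$ with $k_0+(j+1)s\notin K$. The vector $k':=k_0+js$ proves the claim.

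Apply the claim to $s=-w-c|x|d_*$. It shows that each $(x,w)\in O$ can be moved arbitrarily far, within $O$, by subtracting an element of $K'$.

Write $O$ as a union of compact sets $O_n$, $n\ge1$. Cover each $O_n$ by finitely many closed balls, each having a translate by an element of $-K'$ that lies in $O\setminus B(0,n)$. Let $S$ be the union of all these translates. The family is locally finite, so $S$ is closed, and
$$(0,0)\notin S,\qquad S+K'=O.$$
Define $\operatorname{Gr}H:=S\cup\{(0,0)\}$.

Since $O$ is open, (3.2) holds with $h=0$ for all small $d$, uniformly near each point of $S$. At the isolated point $(0,0)$, it follows from (3.5). Hence $F$ is $\alpha$-open around each point of its graph.

If $-b_n\in H(x)+K$, then $(x,-b_n)\in O$, because $-b_n\notin K$. This means that $(1/n-c|x|)d_*\notin K$. As $d_*\in K$, we get $c|x|>1/n$. Since $c\|d_*\|<a'$, this proves (3.3).

Finally, when $c=0$, every element of $H(x)+K$ lies in $K$ or outside $-K$. This is the last assertion. □

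The last construction of this type treats hypotheses that are uniform along the graph.

**Theorem 3.6.** *Let $\nu_0=\infty$ and let $\omega$ be a superlinear gauge. There is a closed-graph map $F$ that is $(\alpha,\omega)$-open at all points of its graph, with a common $\varepsilon$, and has the following properties.*

*(i) If $\omega$ is not Dini, then $F+G$ is not $a$-open at $(0,0)$ for any $a>0$.*

*(ii) If $\omega$ is Dini and $M=-M$, then $F+G$ is not $(a,\omega')$-open at $(0,0)$ for any $a>0$ and any gauge $\omega'=o(\widehat\omega)$.*

*Proof.* As in Lemma 3.3, choose $\lambda\in E^*$ of norm one and $b\in D$ with $K\cap E\subset\ker\lambda$ and $\lambda(b)=-1$. Put $b_n:=2^{-n}b$. Since $\lambda(u)=0$, there is $\ell\in E^*$ with $\ell(u)=1$ and $\ell(b)=0$. Define
$$\theta:=\frac{\kappa}{64\max\{1,\beta\}},\qquad W(t):=\theta\int_{\chi(t)}^{|t|}\frac{\omega(s)}s\,ds\in[0,\infty].$$
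The function $W$ is continuous from $\mathbb R\setminus\{0\}$ to $[0,\infty]$, and $W(0)=0$. So it is lower semicontinuous. Let $H$ be the constant map whose value is the closed set
$$S:=\{w\in E\mid\ell(w)+W(\lambda(w))\le0\}.$$

Let $w\in S$ and $d\in D$ with $0<\|d\|<\alpha\rho$. Put $t:=\lambda(w)$ and $\mu:=\kappa\|d\|/8$. By (3.4) there is $h$ with $|h|\le\|d\|/\alpha$ such that $t':=\lambda(w+\beta h-d)$ satisfies $\chi(t')\ge\mu$.

We have $|t'-t|\le2\|d\|$, and $\chi$ is $1$-Lipschitz. Hence the part of $[\chi(t'),|t'|]$ outside $[\chi(t),|t|]$ has measure at most $4\|d\|$. On that part the integrand is at most $\omega(\mu)/\mu$. Therefore
$$W(t')\le W(t)+\frac{32\theta}\kappa\,\omega(\mu)\le W(t)+\frac12\,\omega(\rho),$$
where we used $\omega(\mu)\le\omega(\beta\rho)\le\max\{1,\beta\}\,\omega(\rho)$.

By superlinearity, for $\rho$ below a threshold independent of $w$,
$$|\ell(\beta h-d)|\le2|\ell|\,\alpha\rho\le\tfrac14\,\omega(\rho).$$
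So (3.2) holds with $k'=\frac34\omega(\rho)u$. This proves the openness of $F$.

Now let $-b_n=w+k'$ with $w\in S$ and $k'\in K$. Then $k'\in K\cap E$, so $\lambda(w)=2^{-n}\in\Lambda$ and
$$\ell(k')=-\ell(w)\ge W(2^{-n})=\theta\,\widehat\omega(2^{-n}).$$
If $\omega$ is not Dini, this is impossible, which proves (i).

In case (ii) we have $F+G\equiv S$. At the radius $\rho_n:=2\|b_n\|/a$, the correction $k'$ is therefore at least a fixed multiple of $\widehat\omega(2^{-n})$ in norm. By concavity of $\widehat\omega$, it is at least a fixed multiple of $\widehat\omega(\rho_n)$. □

We can now state the main result.

**Definition 3.7.** Fix $Y,K,M,\alpha,\beta$ and $\omega$. Consider all $X$ and $L$ as in Section 1, and all $F,G$ with locally closed graphs.

(i) $R_{\rm pt}(\omega)$ is the supremum of the $a>0$ for which the following always holds: if $F$ is $(\alpha,\omega)$-open and $G$ is $\beta$-Aubin at every point of their graphs, then $F+G$ is $a$-open at every point of its graph.

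(ii) $R_{\rm loc}(\omega)$ is defined in the same way, with the hypotheses imposed around $(\bar x,\bar y)$ and $(\bar x,\bar z)$, and the conclusion at $(\bar x,\bar y+\bar z)$.

The supremum of the empty set is taken to be $0$.

**Theorem 3.8.** *Let $Y$ be finite dimensional, let $\operatorname{cone}M$ be convex, and let $M$ be balanced and meet $K\setminus-K$. Then, for $0<\beta<\alpha$:*

| Bound $\omega$ on the correction | $R_{\rm pt}(\omega)$ | $R_{\rm loc}(\omega)$ |
|---|---|---|
| gauge with $\omega(t)=O(t)$ | $\alpha-\beta$ | $\alpha-\beta$ |
| superlinear Dini gauge | $(\alpha-\nu_1\beta)_+$ | $\alpha-\beta$ |
| gauge that is not Dini | $(\alpha-\nu_1\beta)_+$ | $\alpha-\beta$ if $\nu_0<\infty$; $\ 0$ if $\nu_0=\infty$ |
| $\omega\equiv\infty$ | $(\alpha-\nu_0\beta)_+$ | $(\alpha-\nu_0\beta)_+$ |

*The value $(\alpha-\nu_1\beta)_+$ is also exact when $F$ is $(\alpha,\gamma)$-open at every point with $\gamma$ depending on the point. Moreover, $\nu_0<\infty$ if and only if $K\cap E$ has interior points in $E=\operatorname{span}M$.*

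*Proof.* Theorems 2.3 and 2.4 show that each entry is a lower bound.

Example 3.2 bounds every entry from above by $\alpha-\beta$. The map in Theorem 3.4 is $(\alpha,\omega)$-open at every point for every superlinear $\omega$, which gives the assertions involving $\nu_1$. Theorem 3.6(i) gives the entry $0$.

In the last row, use Example 3.2 if $\nu_0=1$ and Theorem 3.5 if $1<\nu_0<\infty$. If $\nu_0=\infty$, then $\nu_1=\infty$. The maps of Theorems 3.4 and 3.6(i), the latter with $\omega(t)=1/\log(1/t)$ near $0$, then show that both entries vanish.

The final assertion is Lemma 3.1 with $k=0$. □

**Example 3.9.** Let $Y=\mathbb R^m$ be Euclidean, with $m\ge2$ and $M=S_Y$. Then $Q_k$ is the tangent cone to $K$ at $k$.

For $K=\mathbb R^m_+$, Lemma 3.1 shows that $\nu(k)^2$ is the number of zero coordinates of $k$. The three rates for hypotheses at every point are
$$\alpha-\beta,\qquad(\alpha-\sqrt{m-1}\,\beta)_+,\qquad(\alpha-\sqrt m\,\beta)_+ .$$
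The examples that show this have a linear perturbation $G$.

For the Lorentz cone, the tangent cones at nonzero boundary points are half-spaces. Hence $\nu_1=1$, while $\nu_0=\sqrt2$.

Finally, we show that Theorem 2.3(ii) needs its assumption on the dimension.

**Example 3.10.** Let $X=Y=\mathbb R\times\ell_2$ with the Hilbert norm, $L=M=S_Y$, $K=\{(\tau,\xi)\mid\|\xi\|\le\tau\}$ and $G(x)=\beta x$. For a unit vector $\eta\in\ell_2$ put
$$k_\eta:=(1,-\eta),\qquad\lambda_\eta(\tau,\xi):=(\tau+\langle\eta,\xi\rangle)/\sqrt2.$$
The functional $\lambda_\eta$ has norm one, is nonnegative on $K$, and vanishes at $k_\eta$.

In the orthonormal coordinates $(\lambda_\eta,\lambda_{-\eta},\zeta)$, the cone is $\{(s,t,\zeta)\mid s,t\ge0,\ 2st\ge\|\zeta\|^2\}$. For $\theta>1$ and large $N$, the unit ball therefore lies in $(\theta,0,0)+Nk_\eta-K$. So $\nu(k_\eta)\le1$. Interior points of $K$ have $\nu(k)=0$, and hence $\nu_1=1$.

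Assume that $\kappa>1/\sqrt2$. Put $\varepsilon:=(\kappa-1/\sqrt2)/16$ and
$$A:=\{w\ne0\mid\max_\eta\lambda_\eta(w)\ge8\varepsilon\|w\|\}.$$
We have $\max_\eta\lambda_\eta(-d)\ge-\|d\|/\sqrt2$. As in Lemma 3.3(b), each $d\ne0$ therefore has an $h$ with $\|h\|=\|d\|/\alpha$ and $\beta h-d\in A$.

Let $(p_j)$ be dense in $A$. Inductively, let $\eta$ maximize $\lambda_\eta(p_j)$, choose a unit vector $e$ orthogonal to $\eta,\eta_1,\dots,\eta_{j-1}$, and put $\eta_j:=\sqrt{1-\varepsilon^2}\,\eta+\varepsilon e$. Then
$$\lambda_{\eta_j}(p_j)\ge6\varepsilon\|p_j\|,\qquad\|\eta_i-\eta_j\|\ge\varepsilon\quad(i\ne j).$$
For $N>0$ define the closed sets
$$T_j:=\bigcup_{s\ge N\|p_j\|}\overline B\big(p_j-sk_{\eta_j},\ \varepsilon\|p_j\|(1+\tanh s)\big),$$
and put $S:=\{0\}\cup\bigcup_jT_j$. Since $\lambda_{\eta_j}>0$ on $T_j$, we have $S\cap-K=\{0\}$.

Fix $N$ so large that, for every $j$, each $(\tau,\xi)\in T_j$ satisfies $\tau<0$ and $\|\xi/|\tau|-\eta_j\|<\varepsilon/4$. A convergent sequence taken from distinct sets $T_j$ must then have $\tau\to0$, and hence tends to $0$. So $S$ is closed.

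Let $F(x):=S-\beta x$. At a point of $T_j$, (3.2) holds with $h=0$ and $k'$ a multiple of $k_{\eta_j}$ of size $O(\|d\|)$, because $\tanh'>0$. At $0$, choose $h$ as above and $j$ with $\|\beta h-d-p_j\|\le\varepsilon\|p_j\|$. Then $\|p_j\|\le4\|d\|$, and (3.2) holds with $k'=N\|p_j\|k_{\eta_j}$.

Thus $F$ has closed graph and is $(\alpha,\gamma)$-open at every point, with $\gamma$ depending on the point. Although $\alpha-\nu_1\beta>0$, the sum $F+G\equiv S$ has a Pareto minimum at $(0,0)$, so it is not open there at any rate.

**Remark 3.11.** (i) The proof of [11, Theorem 3.9] applies the sum theorem with $M=\{u\}$. In that case $\nu_0=1$, so by Theorem 2.4(iii) this step does not need the truncation of [11, Remark 3.8]. For larger $M$, Theorem 3.5 shows that the truncation cannot in general be omitted.

(ii) The lower bounds in Theorem 3.8 do not require $M$ to be balanced, and those not involving $\nu_1$ hold in every Banach space $Y$. We have not determined the exact rates for unbalanced $M$ or for infinite dimensional $Y$.
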